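\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lob}{L_{\mathrm{ob}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{On the Tradeoff Between Rate and Message Length in Zero-Error Private Computation With One Nonlinear Function}
\author{Claude}
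\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private computation from $n$ noncolluding replicated databases when the candidate functions are $f$ independent messages and one further function of them. Obead, Lin, Rosnes, and Kliewer showed that for long messages the further function costs no download. We determine how long the messages must be for zero-error protocols in which each answer, linear or not, has a length fixed by its query. Write the expected download per message symbol as $\frac{n}{n-1}(1-Gn^{-f-1})$. Then $G=1$ corresponds to treating the function as an independent message, and $G=n$ to the capacity. For fixed $n$ and $G\in[1,n]$, and a field size superpolynomial in $f$, the minimum message length for the worst function is $\exp(f\eta(G)+o(f))$, where $\eta(G)$ is the least entropy of a distribution with no probability above $1/G$. The same formula holds over every finite field for protocols whose queries and answer lengths do not depend on the function. At the capacity itself, over every finite field and without this last restriction, the worst-case length lies between $n^{f-2}$ and $(n-1)n^f$. In contrast, length $n-1$ suffices for any linear function.
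\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{CGKS}, a user downloads one of $f$ messages from $n$ databases, none of which may learn the index of that message. For noncolluding replicated databases, the least download per message symbol is $1+1/n+\cdots+1/n^{f-1}$ \cite{SJ17}. Private computation (PC) lets the user ask for one of several candidate functions of the messages. Linear candidates can be added to the messages at no cost in download \cite{SJ19,MM18}. For nonlinear candidates, a general converse bound was given in \cite{CWJ18}. Polynomials and monomials have been studied in, e.g., \cite{OLRK20,YLR20,DOLR24}.

Obead, Lin, Rosnes, and Kliewer \cite{OLRK19} proved that one \emph{arbitrary} function can also be added at no cost. Treating this function as an independent message would raise the download per symbol by $n^{-f}$, and their scheme saves all of this amount. The scheme splits each message into $n^{f+1}$ segments and is analyzed as the segment length grows. For these candidates no compression is needed, so $n^{f+1}$ symbols are enough. This leaves the question of how much of the saving can be kept with shorter messages.

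For PIR, the required length depends on how the download is measured. If the largest download over all queries is counted, then length $n^{f-1}$ is needed to reach the capacity, because the download must be an integer \cite{SJlen}. Tian, Sun, and Chen \cite{TSC19} showed that this obstacle disappears when the answer length may vary with the query and the expected download is counted. Length $n-1$ then suffices. Message lengths have also been studied for coded storage \cite{ZTSL} and for colluding databases \cite{ZX,DPKK}. The lower bounds in \cite{TSC19,ZTSL,ZX,DPKK} concern linear or decomposable schemes that meet the capacity exactly. We know of no earlier lower bound on the message length that accounts for a nonlinear candidate function.

In this work, we take the candidates of \cite{OLRK19} and the protocol model of \cite{TSC19}, i.e., zero error, answer lengths determined by the queries, and expected download. No structure is imposed on the answers. We find the exponent of the worst-case message length for every fixed fraction of the saving, when $n$ is fixed and the field size is superpolynomial in $f$ (Theorems~\ref{thm:converse} and~\ref{thm:scheme}). For an explicit function, subexponential messages give only a vanishing fraction of the saving. With two databases, half of the saving already requires length about $2^{0.918f}$. The same exponent holds over every finite field if the queries and answer lengths are chosen without knowledge of the function. As a special case, we consider protocols that meet the capacity exactly. For these we determine the worst-case length within a factor $n^3$ over every finite field (Theorem~\ref{thm:exact}).

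\section{Preliminaries}

\subsection{Notation}

Let $[a]=\{1,\ldots,a\}$, $x^+=\max\{x,0\}$, and $x^-=\max\{-x,0\}$. For a set $\cS$, we abbreviate $\cS\cup\{v\}$ and $\cS\setminus\{v\}$ by $\cS+v$ and $\cS-v$, and we write $\bX^{\cS}=(\bX^{(v)})_{v\in\cS}$. The entropy $\HH(\cdot)$ of a random variable is in $q$-ary units, while $h(p)$ is the entropy of a probability vector $p$ in nats. Asymptotic notation refers to $f\to\infty$ with $n$ and $G$ fixed.

For a real number $G\geq1$ with integer part $k$, define
\begin{equation}
\eta(G)=\frac{k}{G}\ln G-\Bigl(1-\frac{k}{G}\Bigr)\ln\Bigl(1-\frac{k}{G}\Bigr),
\end{equation}
where $0\ln0=0$. This function is continuous, and $\eta(k)=\ln k$ for integers $k$. We use the known fact (see, e.g., \cite{FM94}) that
\begin{equation}
\max_i p_i\leq 1/G\quad\Longrightarrow\quad h(p)\geq\eta(G).
\label{eq:minent}
\end{equation}
Indeed, $h$ is concave, and the nonzero entries of any vertex of the polytope of such $p$ are $k$ copies of $1/G$ and, possibly, one copy of $1-k/G$.

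\subsection{Problem Statement}

Each of $n\geq2$ databases stores $f\geq2$ messages $\bW^{(1)},\ldots,\bW^{(f)}$, which are independent and uniform on $\F_q^L$. Here $L$ is the full message length, which is denoted by $\beta\mathsf{L}$ in \cite{OLRK19}. Given $\phi\colon\F_q^f\to\F_q$, there are $\mu=f+1$ candidates:
\[
\bX^{(v)}=\bW^{(v)},\quad v\in[f],\qquad\qquad
X^{(\mu)}_i=\phi\bigl(W^{(1)}_i,\ldots,W^{(f)}_i\bigr),\quad i\in[L].
\]

A \emph{protocol} has disjoint finite query sets $\cQ_1,\ldots,\cQ_n$, one for each database. A user who wants $\bX^{(v)}$ draws a tuple of queries from a distribution $P_v$ on $\cQ_1\times\cdots\times\cQ_n$, independently of the messages. We call a tuple $e$ with $P_v(e)>0$ a \emph{$v$-edge}, and regard it as a set of $n$ queries. Each query $Q$ has a nonnegative integer length $\ell(Q)$ and an answer $A_Q\in\F_q^{\ell(Q)}$, which is an arbitrary function of the messages. Two conditions are imposed.
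\begin{itemize}
\item \emph{Privacy:} For each $j\in[n]$, the marginal of $P_v$ on $\cQ_j$ does not depend on $v\in[\mu]$.
\item \emph{Recovery:} For each $v\in[\mu]$ and each $v$-edge $e$, the answers $A_e=(A_Q)_{Q\in e}$ determine $\bX^{(v)}$ for all values of the messages.
\end{itemize}
Queries that are never sent are discarded. By privacy, every query then lies in a $v$-edge for every $v$.

Let $\pi$ be the distribution of the query received by a uniformly chosen database. For a real function $g$ on queries, put
\[
\av{g}=\sum_Q\pi(Q)g(Q),\qquad\qquad g(e)=\sum_{Q\in e}g(Q).
\]
The expected download is $D=n\av{\ell}$. As in \cite{OLRK19}, the rate is $L\HH_{\min}/D$, where $\HH_{\min}=\HH(X_1^{(\mu)})$. It is convenient to measure the download on the following scale.

\begin{definition}[Gain and minimum message lengths]
The \emph{gain} of a protocol is the number $G$ defined by
\begin{equation}
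\frac{D}{L}=\frac{n}{n-1}\Bigl(1-\frac{G}{n^{f+1}}\Bigr).
\label{eq:gain}
\end{equation}
We denote by $L_\phi(G)$ the least $L$ for which $\phi$ has a protocol with gain at least $G$. The \emph{oblivious} length $\Lob(G)$ is the least $L$ for which a single choice of $P_1,\ldots,P_\mu$ and $\ell$, with gain at least $G$, extends to a protocol for every $\phi$. The answer functions and the decoding may still depend on $\phi$.
\end{definition}

Clearly, $L_\phi(G)\leq\Lob(G)$. Gain $1$ is the optimal download of PIR with $f+1$ messages. Gain $n$ is that of PIR with $f$ messages, and corresponds to the PC capacity \cite{OLRK19}. Thus a protocol obtains the fraction $(G-1)/(n-1)$ of the largest possible saving.

\section{A Converse Bound and a Matching Scheme}

We first state the lower bound on the message length (Theorem~\ref{thm:converse}), and then give a scheme with the same exponent (Theorem~\ref{thm:scheme}).

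\subsection{Converse Bound}

In the function that we use, the last message selects which of the other messages are added. Suppose that $q=q(f)$ satisfies $\log q/\log f\to\infty$, and let $f$ be large. Set
\[
\kappa=\Bigl\lfloor\sqrt{\min\{f,\ \log q/\log f\}}\Bigr\rfloor,
\]
so that $f^\kappa\leq q$. Partition $\F_q$ as evenly as possible into sets $\cB_{\cC}$, indexed by the $\kappa$-subsets $\cC$ of $[f-1]$. Then $|\cB_{\cC}|\geq q/(2f^\kappa)$. Define
\begin{equation}
\phi^\star(w_1,\ldots,w_f)=\sum_{u\in\cC}w_u\qquad\text{if }w_f\in\cB_{\cC}.
\label{eq:hard}
\end{equation}
This function does not depend on $n$ or $G$. Its output is uniform, so $\HH_{\min}=1$.

\begin{theorem}\label{thm:converse}
Fix $n\geq2$ and $G\in[1,n]$, and let $f\to\infty$.
\begin{enumerate}
\item[(a)] For any field sizes $q=q(f)$, we have $\ln\Lob(G)\geq f\eta(G)-o(f)$.
\item[(b)] If $\log q/\log f\to\infty$, then $\ln L_{\phi^\star}(G)\geq f\eta(G)-o(f)$.
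\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proof}.

\subsection{Achievability}

\begin{theorem}\label{thm:scheme}
Over every finite field, and for all $n,f\geq2$,
\[
\Lob(n)\leq(n-1)n^f\qquad\text{and}\qquad \Lob(k)\leq(n-1)k^{f+1},\quad k\in[n].
\]
Moreover, for fixed $n$ and real $G\in[1,n]$, we have $\ln\Lob(G)\leq f\eta(G)+o(f)$, uniformly in $q$.
\end{theorem}

\begin{corollary}\label{cor:tradeoff}
Fix $n\geq2$ and $G\in[1,n]$. Over any finite fields, $\Lob(G)=\exp(f\eta(G)+o(f))$. If $\log q/\log f\to\infty$, then also
\[
\max_\phi L_\phi(G)=\exp\bigl(f\eta(G)+o(f)\bigr).
\]
\end{corollary}

\begin{remark}\leavevmode
\begin{itemize}
\item For an integer gain $k$, the length in Corollary~\ref{cor:tradeoff} is $(k+o(1))^f$. For $1\leq G\leq2$, the exponent $\eta(G)$ is the binary entropy of $1/G$. In particular, $\eta(3/2)\approx0.918\ln2$.
\item Since $\eta(G)>0$ for $G>1$, protocols for $\phi^\star$ of length $\exp(o(f))$ have gain at most $1+o(1)$. Gain $1$ is already achieved at length $n-1$ by ignoring the dependence between the candidates.
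\item The converse does not rely on field symbols being indivisible. If $q=p^j$ and the answers are strings of $p$-ary digits, then the same proof, with entropies in $p$-ary units, gives the same bounds on $jL$.
\end{itemize}
\end{remark}

\subsection{Achievable Scheme for Theorem~\ref{thm:scheme}}
\label{sec:scheme}

We run several copies of the PIR code of \cite{TSC19} on the $\mu$ candidates. The queries of the copies are translates of one another. This makes uncoded symbols of all the candidates appear in the same answer, where the symbol of $\bX^{(\mu)}$ can be dropped as in the first round of \cite{OLRK19}.

Fix a nonempty set $\cO\subseteq\Z_n^\mu$ of \emph{offsets}, and let $L=(n-1)|\cO|$. For $x\in\Z_n^\mu$ and $v\in[\mu]$, let $\cN_v(x)$ be the set of offsets that differ from $x$ in coordinate $v$ and nowhere else. Put $\nu(x)=\min_v|\cN_v(x)|$.

For each $v$, there are $L$ pairs $(o,y)$ with $o\in\cO$ and $y\in\Z_n\setminus\{o_v\}$. They are partitioned by the sets
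\begin{equation}
\{(o,x_v)\colon o\in\cN_v(x)\},\qquad x\in\Z_n^\mu.
\label{eq:parts}
\end{equation}
Hence $\sum_x\nu(x)\leq L$, and we can fix disjoint sets $\cI(x)\subseteq[L]$ with $|\cI(x)|=\nu(x)$. For each $v$, choose a bijection $\sigma_v$ from the $L$ pairs to $[L]$ such that, for every $x$, the image of the set \eqref{eq:parts} contains $\cI(x)$.

Each query set is a copy of $\Z_n^\mu$. To retrieve $\bX^{(v)}$, the user draws a uniform vector in $\Z_n^\mu$. Database $j$ receives this vector with $j$ added to coordinate $v$. A database that receives $x$ forms the sums
\[
Z_o(x)=\sum_{u\colon x_u\neq o_u}X^{(u)}_{\sigma_u(o,x_u)},\qquad o\in\cO.
\]
For every $i\in\cI(x)$, these sums include the $\mu$ single symbols $X_i^{(1)},\ldots,X_i^{(\mu)}$. The database returns all sums except the symbols $X_i^{(\mu)}$, $i\in\cI(x)$, and, if $x\in\cO$, the empty sum $Z_x(x)$. Neither the queries nor the answer lengths depend on $\phi$. Table~\ref{tab:example} shows an example.

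\begin{table}[t]
\centering
\caption{The sums $Z_o(x)$ for $n=f=2$ and the even-weight offsets. Here $U_i=W_i^{(1)}$, $V_i=W_i^{(2)}$, and $Y_i=\phi(U_i,V_i)$. Bracketed entries are not sent.}
\label{tab:example}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c||c|c|c|c|}
\hline
$x$ & $o=000$ & $o=011$ & $o=101$ & $o=110$\\
\hline\hline
$000$ & $[0]$ & $V_3+Y_2$ & $U_3+Y_1$ & $U_2+V_1$\\
$011$ & $V_2+Y_3$ & $[0]$ & $U_3+V_4$ & $U_2+Y_4$\\
$101$ & $U_1+Y_3$ & $U_4+V_3$ & $[0]$ & $V_1+Y_4$\\
$110$ & $U_1+V_2$ & $U_4+Y_2$ & $V_4+Y_1$ & $[0]$\\
\hline
$100$ & $U_1$ & $U_4+V_3+Y_2$ & $[Y_1]$ & $V_1$\\
$010$ & $V_2$ & $[Y_2]$ & $U_3+V_4+Y_1$ & $U_2$\\
$001$ & $[Y_3]$ & $V_3$ & $U_3$ & $U_2+V_1+Y_4$\\
$111$ & $U_1+V_2+Y_3$ & $U_4$ & $V_4$ & $[Y_4]$\\
\hline
\end{tabular}
\end{table}

\subsubsection{Recovery and Privacy}

Each database receives a uniform vector, whatever $v$ is, so the scheme is private. To decode, the user first restores the omitted symbols by evaluating $\phi$. Now fix $o\in\cO$. The $n$ queries agree outside coordinate $v$ and take every value in that coordinate. Subtracting the sum $Z_o$ of the query with value $o_v$ from the other $n-1$ sums $Z_o$ gives $X^{(v)}_{\sigma_v(o,y)}$ for all $y\neq o_v$. As $o$ varies, the user obtains all $L$ symbols.

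\subsubsection{Achievable Gain}

The number of sums omitted for the query $x$ is $s(x)=\nu(x)+\mathbf{1}\{x\in\cO\}$. This is the least number of offsets on an axis-parallel line through $x$. Since $D=n\bigl(|\cO|-n^{-\mu}\sum_xs(x)\bigr)$, the gain equals
\begin{equation}
\frac{1}{|\cO|}\sum_{x\in\Z_n^\mu}s(x).
\label{eq:schemegain}
\end{equation}
If $\cO$ consists of the $n^f$ vectors with coordinate sum zero, then $s(x)=1$ for all $x$, and the gain is $n$. If $\cO=\{0,\ldots,k-1\}^\mu$, then $s(x)=k$ on $\cO$, and the gain is at least $k$. This proves the theorem for integer gains.

For the other gains we use an analog of the Hamming balls of vertex isoperimetry \cite{Harper}. Let $k<G<G'<k+1\leq n$, and put $\alpha=1-k/G'$ and $t=\lceil\alpha\mu\rceil$. Let $\cO_t$ be the set of vectors in $\{0,\ldots,k\}^\mu$ with at most $t$ coordinates equal to $k$, and take $\cO=\cO_t$. Then $s(x)\geq k$ on $\cO_t$, and $s(x)=k+1$ on $\cO_{t-1}$. By \eqref{eq:schemegain}, the gain is at least $k+|\cO_{t-1}|/|\cO_t|$.

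We have $|\cO_t|=\sum_{i\leq t}N_i$, where $N_i=\binom{\mu}{i}k^{\mu-i}$. The ratio $N_{i-1}/N_i=ki/(\mu-i+1)$ increases with $i$. When $t-i$ is fixed, it tends to $k\alpha/(1-\alpha)=G'-k<1$. By dominated convergence, $|\cO_t|/N_t\to1/(1-(G'-k))$, and thus $|\cO_{t-1}|/|\cO_t|\to G'-k$. So the gain exceeds $G$ for large $f$. Also,
\[
\frac{\ln L}{f}\to-\alpha\ln\alpha+(1-\alpha)\ln\frac{k}{1-\alpha}=\eta(G').
\]
Letting $G'$ decrease to $G$ completes the proof of Theorem~\ref{thm:scheme}.

\begin{remark}\label{rem:linear}
If $\phi=\sum_u\gamma_uw_u$ is linear, then $L_\phi(n)\leq n-1$. Take the single offset $0$ and $\sigma_v(0,y)=y$ for $y\in[n-1]$. Before forming the sum, multiply $\bX^{(\mu)}$ by $-1$, and multiply $\bX^{(u)}$ by $\gamma_u$ whenever $\gamma_u\neq0$. The sum vanishes identically for the $n$ queries that have $x_u=x_\mu$ when $\gamma_u\neq0$ and $x_u=0$ when $\gamma_u=0$. Omitting it for these queries gives gain $n$.
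\end{remark}

\section{Proof of the Converse Bound of Theorem~\ref{thm:converse}}
\label{sec:proof}

From an arbitrary protocol with gain $G$, we build an $n$-ary tree of depth $f-o(f)$ with integer weights on its leaves. The weighted leaves play the role of the offsets in Section~\ref{sec:scheme}. We then find a tree of total weight at most $2L$ and a path in it along which, at almost every step, no child has much more than a fraction $1/G$ of its parent's weight. By \eqref{eq:minent}, each such step contributes about $\eta(G)$ to $\ln L$.

\subsection{A Recursion for Individual Queries}

Define the integer $d(Q)=L-(n-1)\ell(Q)$. By \eqref{eq:gain}, a protocol with gain $G$ has
\begin{equation}
\av{d}=GLn^{-f-1}.
\label{eq:meand}
\end{equation}
For functions $g$ and $g'$ on queries, we write $g'\succeq_v g$ if $g'(Q)\geq g(e)$ for every $v$-edge $e$ and every $Q\in e$. By privacy, a uniform member of an edge drawn from $P_v$ has distribution $\pi$. Therefore,
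\begin{equation}
g'\succeq_v g\quad\Longrightarrow\quad\av{g'}\geq n\av{g}.
\label{eq:average}
\end{equation}
Equality in \eqref{eq:average} requires $g'(Q)=g(e)$ for all such $e$ and $Q$.

The next lemma is the converse step of \cite{SJ17,CWJ18}, stated before any averaging over queries. Because recovery holds for all values of the messages, we may give the messages any distribution.

\begin{lemma}\label{lem:step}
Give the messages any joint distribution, and put $\delta_{\cS}(Q)=L-(n-1)\HH(A_Q\mid\bX^{\cS})$ for $\cS\subseteq[\mu]$. For every $v\in[\mu]$, we have $d\leq\delta_{\cS}\leq\delta_{\cS+v}\leq L$. For every $v$-edge $e$ and $Q\in e$,
\[
\delta_{\cS+v}(Q)\geq\delta_{\cS}(e)-(n-1)\bigl(L-\HH(\bX^{(v)}\mid\bX^{\cS})\bigr).
\]
In particular, $\delta_{\cS+v}\succeq_v\delta_{\cS}$ if $\bX^{(v)}$ is uniform and independent of $\bX^{\cS}$.
\end{lemma}

\begin{IEEEproof}
The first claim follows from $\HH(A_Q)\leq\ell(Q)$ and the fact that conditioning reduces entropy. Since $A_e$ determines both $\bX^{(v)}$ and $A_Q$,
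\begin{equation}
\HH(\bX^{(v)}\mid\bX^{\cS})+\HH(A_Q\mid\bX^{\cS+v})\leq\HH(A_e\mid\bX^{\cS})\leq\sum_{Q'\in e}\HH(A_{Q'}\mid\bX^{\cS}).
\label{eq:step}
\end{equation}
Multiplying by $n-1$ and rearranging gives the second claim.
\end{IEEEproof}

\subsection{A Common Lower Bound for Many Linear Functions}

The case $G=1$ is trivial, so let $G>1$, and suppose that gain at least $G$ is achieved at length $L$. Put $m=f-1$. To every $\kappa$-subset $\cC$ of $[m]$ we attach an \emph{experiment}, which consists of answer functions and a distribution of the messages.
\begin{itemize}
\item For part (a), take $\kappa=\lfloor\sqrt f\rfloor$ and $\epsilon=0$. Use uniform messages and the answer functions for $\phi=\sum_{u\in\cC}w_u$.
\item For part (b), take $\kappa$ as in the definition of $\phi^\star$, and $\epsilon=\log_q(2f^\kappa)$. Use the answer functions for $\phi^\star$. The messages are independent, the first $m$ are uniform on $\F_q^L$, and $\bW^{(f)}$ is uniform on $\cB_{\cC}^L$.
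\end{itemize}
From now on the two parts are treated together. In both, $\kappa\to\infty$, $\kappa\leq\sqrt f$, and $\epsilon\to0$. In experiment $\cC$,
\[
\bX^{(\mu)}=\sum_{u\in\cC}\bW^{(u)},\qquad\qquad \HH(\bW^{(f)}\mid\bW^{[m]})\geq(1-\epsilon)L.
\]
All experiments share the distributions $P_v$ and the function $d$.

Let $\delta^{\cC}_{\cS}$ be the function of Lemma~\ref{lem:step} in experiment $\cC$. For each proper subset $\cS$ of $[m]$, define the integer-valued function
\[
\Delta_{\cS}(Q)=\Bigl\lfloor\min_{\cC\not\subseteq\cS}\delta^{\cC}_{\cS+\mu}(Q)\Bigr\rfloor.
\]

\begin{lemma}\label{lem:Delta}
The following hold for every proper subset $\cS$ of $[m]$.
\begin{enumerate}
\item[(i)] $\Delta_{\cS}\leq L$. If $v\in\cS$, then $\Delta_{\cS}\geq\Delta_{\cS-v}$ and $\Delta_{\cS}\succeq_v\Delta_{\cS-v}$.
\item[(ii)] If $v\in\cC\subseteq\cS$, then $\delta^{\cC}_{\cS}\geq\Delta_{\cS-v}$.
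\item[(iii)] $GLn^{|\cS|-f}\leq\av{\Delta_{\cS}}\leq Ln^{|\cS|-m+1}$.
\item[(iv)] $\av{\Delta_\emptyset^-}\leq2Ln^{1-m}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) The upper bound is clear. Let $v\in\cS$ and $\cC\not\subseteq\cS$. In experiment $\cC$, the sum $\bX^{(\mu)}$ has a summand outside $\cS$, so $\bX^{\cS+\mu}$ is uniform. For a $v$-edge $e$ and $Q\in e$, Lemma~\ref{lem:step} gives
\[
\delta^{\cC}_{\cS+\mu}(Q)\geq\max\bigl\{\delta^{\cC}_{\cS-v+\mu}(Q),\ \delta^{\cC}_{\cS-v+\mu}(e)\bigr\}\geq\max\bigl\{\Delta_{\cS-v}(Q),\ \Delta_{\cS-v}(e)\bigr\}.
\]
The right side is an integer that does not depend on $\cC$, so it is also a lower bound on $\Delta_{\cS}(Q)$.

(ii) In experiment $\cC$, the tuples $\bX^{\cS}$ and $\bX^{\cS-v+\mu}$ determine each other. Hence $\delta^{\cC}_{\cS}=\delta^{\cC}_{\cS-v+\mu}$. This is at least $\Delta_{\cS-v}$, because $\cC\not\subseteq\cS-v$.

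(iii) Since $\bX^{(\mu)}$ is uniform in every experiment and $d$ is integer-valued, Lemma~\ref{lem:step} gives
\begin{equation}
\Delta_\emptyset(Q)\geq\max\{d(Q),d(e)\}\qquad\text{for every $\mu$-edge $e$ and $Q\in e$}.
\label{eq:start}
\end{equation}
By \eqref{eq:meand} and \eqref{eq:average}, $\av{\Delta_\emptyset}\geq GLn^{-f}$. By (i) and \eqref{eq:average}, adding an element to the index set multiplies the mean by at least $n$. This proves the lower bound. For the upper bound, extend $\cS$ to a set of size $m-1$, for which the mean is at most $L$.

(iv) For a $\mu$-edge $e$, \eqref{eq:start} implies $\Delta_\emptyset^-(Q)\leq(d(e))^-$ for all $Q\in e$. It also implies
\[
\tfrac1n\Delta_\emptyset(e)\geq\max\bigl\{\tfrac1nd(e),\ d(e)\bigr\}\geq d(e)+\tfrac12(d(e))^-.
\]
Averaging over $e$ gives $\av{\Delta_\emptyset}\geq n\av{d}+\frac12\av{\Delta_\emptyset^-}$. Now use $\av{d}\geq0$ and (iii).
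\end{IEEEproof}

\subsection{A Random Tree of Queries}

Draw a uniformly random ordering $v_1,\ldots,v_m$ of $[m]$. Put $\cS_t=\{v_1,\ldots,v_t\}$ and $\cC=\cS_\kappa$. For $\kappa\leq t\leq m-1$, let
\[
\Delta_t=\Delta_{\cS_t},\qquad\qquad\Gamma_t=\delta^{\cC}_{\cS_t}.
\]
By Lemma~\ref{lem:Delta}(i) and (ii), both functions are at least $\Delta_\emptyset$. By Lemmas~\ref{lem:step} and~\ref{lem:Delta},
\begin{equation}
\Delta_t\succeq_{v_t}\Delta_{t-1}\quad\text{and}\quad\Gamma_t\succeq_{v_t}\Gamma_{t-1},\qquad\kappa<t\leq m-1.
\label{eq:rec}
\end{equation}
Two more applications of Lemma~\ref{lem:step}, first with $v_m$ and then with $f$, give $L\geq\av{\delta^{\cC}_{[f]}}\geq n^2\av{\Gamma_{m-1}}-(n-1)\epsilon L$. Thus
\begin{equation}
\av{\Gamma_{m-1}}\leq(1+n\epsilon)L/n^2.
\label{eq:Gammatop}
\end{equation}

We next show that $\Gamma_t$ nearly dominates $\Delta_{t-1}$. For $\kappa<t\leq m-1$, define
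\[
\xi_t=\Bigl(\Delta_{\cS_t-v_t}-\max_{v\in\cC}\Delta_{\cS_t-v}\Bigr)^+.
\]
Lemma~\ref{lem:Delta}(ii) gives
\begin{equation}
\Delta_{t-1}\leq\Gamma_t+\xi_t.
\label{eq:dom}
\end{equation}
Condition on the two sets $\cS_t$ and $\cC+v_t$. Then $v_t$ is uniform among the $\kappa+1$ elements of the second set. For a fixed query $Q$, at most one of these choices makes $\xi_t(Q)$ positive, since $v_t$ must be the unique maximizer of $\Delta_{\cS_t-v}(Q)$ in that set. Moreover, $\xi_t\leq\Delta_{\cS_t}-\Delta_\emptyset$ by monotonicity. Since $\av{\Delta_\emptyset}\geq0$, Lemma~\ref{lem:Delta}(iii) gives
\begin{equation}
\E\av{\xi_t}\leq\frac{Ln^{t-m+1}}{\kappa+1}.
\label{eq:xi}
\end{equation}

Now take a complete $n$-ary tree of depth $T=m-1-\kappa$. Its root $\rho$ is at level $m-1$, and its leaves are at level $\kappa$. Given the ordering, label each node $z$ with a query $Q_z$ as follows. Draw $Q_\rho$ from $\pi$. For a node $z$ at level $t>\kappa$, draw an edge $e_z$ from $P_{v_t}$ conditioned on containing $Q_z$, and label the children of $z$ with the $n$ members of $e_z$. If $Q_z$ has distribution $\pi$, then $e_z$ has distribution $P_{v_t}$, and a uniform member of $e_z$ has distribution $\pi$. By induction, the label of a uniform node at any level has distribution $\pi$. That is, for any function $g$ determined by the ordering,
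\begin{equation}
\E\Bigl[\sum_{z\text{ at level }t}g(Q_z)\Bigm|v_1,\ldots,v_m\Bigr]=n^{m-1-t}\av{g}.
\label{eq:level}
\end{equation}

For a leaf $z$, put $a(z)=\Delta_\kappa^+(Q_z)$ and $c(z)=\Delta_\emptyset^-(Q_z)$. For any other node, let $a(z)$ and $c(z)$ be the sums of the corresponding values over its children. For $z$ at level $t$, put
\[
b(z)=\Gamma_t(Q_z)+c(z).
\]
The function $b$ is nonnegative at the leaves, because $\Gamma_\kappa\geq\Delta_\emptyset$. By \eqref{eq:rec}, $b(z)$ is at least the sum of $b$ over the children of $z$. In particular, $b$ is nonnegative everywhere. We also have
\begin{equation}
a(z)\leq\Delta_t(Q_z)+c(z)\qquad\text{for $z$ at level $t$}.
\label{eq:aDelta}
\end{equation}
This holds at the leaves because $\Delta_\kappa\geq\Delta_\emptyset$, and it passes up the tree by \eqref{eq:rec}. At the root, \eqref{eq:level}, Lemma~\ref{lem:Delta}(iii) and (iv), and \eqref{eq:Gammatop} give
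\begin{equation}
\E a(\rho)\geq\frac{GL}{n^2},\qquad\quad\E c(\rho)\leq\frac{2L}{n^{\kappa}},\qquad\quad\E b(\rho)\leq(1+o(1))\frac{L}{n^2}.
\label{eq:root}
\end{equation}

For a node $z$ at level $t>\kappa$, define the error term
\[
r(z)=\sum_{Q\in e_z}\Bigl(\xi_t(Q)+\bigl[\Gamma_t(Q)-\Gamma_{t-1}(e_z)\bigr]\Bigr).
\]
Each square bracket is nonnegative by \eqref{eq:rec}. If $y$ is a child of $z$, then \eqref{eq:aDelta}, \eqref{eq:dom}, and \eqref{eq:rec} give
\begin{equation}
a(y)\leq\Gamma_t(Q_y)+\xi_t(Q_y)+c(z)\leq\Gamma_{t-1}(e_z)+r(z)+c(z)\leq b(z)+r(z).
\label{eq:child}
\end{equation}
Note that $r(z)$ is the sum of $\xi_t+\Gamma_t-n\Gamma_{t-1}$ over the labels of the children of $z$. By \eqref{eq:level},
\begin{equation}
\E\sum_zr(z)=\E\sum_{t=\kappa+1}^{m-1}n^{m-t}\bigl(\av{\xi_t}+\av{\Gamma_t}-n\av{\Gamma_{t-1}}\bigr)\leq\frac{nLT}{\kappa+1}+nL.
\label{eq:error}
\end{equation}
Here we used \eqref{eq:xi} for the terms with $\xi_t$. The other terms telescope to $n\av{\Gamma_{m-1}}-n^{m-\kappa}\av{\Gamma_\kappa}$, which is at most $nL$ since $\av{\Gamma_\kappa}\geq\av{\Delta_\emptyset}\geq0$.

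\subsection{The Entropy Along a Path}

Let $\omega$ denote the ordering together with the labeled tree. Define a new probability measure by choosing $\omega$ and a leaf $z$ with probability $\Pr(\omega)a(z)/\E a(\rho)$. The symbols $\Pr$ and $\E$ continue to refer to the original measure. Consider the path from $\rho$ to the chosen leaf. For any node $z$, the probability of choosing $\omega$ and a path through $z$ is $\Pr(\omega)a(z)/\E a(\rho)$. Given $\omega$, the path moves from a node $z$ to its child $y$ with probability $p_z(y)=a(y)/a(z)$.

Fix $1<G_2<G_1<G$, and put $\theta=1/G_2-1/G_1$. We bound the probabilities of four bad events under the new measure.

\begin{enumerate}
\item \emph{The path contains a node with $a(z)\leq G_1b(z)$.} In a given tree, consider the nodes with this property that have no proper ancestor with it. Their subtrees are disjoint, so their $b$-values sum to at most $b(\rho)$. Their $a$-values therefore sum to at most $G_1b(\rho)$. By \eqref{eq:root}, the event has probability at most
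\[
\frac{G_1\E b(\rho)}{\E a(\rho)}\leq\frac{G_1}{G}+o(1).
\]
This is the usual maximal inequality for nonnegative supermartingales, applied to $b/a$.

\item \emph{The path contains more than $T/\sqrt\kappa$ inner nodes with $r(z)>\theta a(z)$.} By \eqref{eq:root} and \eqref{eq:error}, the expected number of such nodes on the path is at most
\[
\frac{\E\sum_zr(z)}{\theta\,\E a(\rho)}\leq\frac{n^3}{\theta}\Bigl(\frac{T}{\kappa}+1\Bigr).
\]
By Markov's inequality, the event has probability $o(1)$.

\item \emph{The root has $a(\rho)>2L$.} By \eqref{eq:aDelta}, $a(\rho)\leq L+c(\rho)$, so this event implies $a(\rho)\leq2c(\rho)$. Its probability is at most $2\E c(\rho)/\E a(\rho)=o(1)$.

\item \emph{The sum of $-\ln p_z(y)-h(p_z)$ over the $T$ steps $z\to y$ of the path is less than $-T^{2/3}$.} Given $\omega$, the summands are martingale differences. Each has conditional variance at most $\sum_yp_z(y)\ln^2p_z(y)\leq n$. By Chebyshev's inequality, the event has probability at most $nT^{-1/3}$.
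\end{enumerate}

These bounds do not depend on $L$ or on the protocol. Since $G_1<G$, for large $f$ there are a tree and a path of positive probability that avoid all four events. By \eqref{eq:child}, all but at most $T/\sqrt\kappa$ inner nodes $z$ of this path satisfy
\[
\max_yp_z(y)\leq\frac{b(z)+r(z)}{a(z)}\leq\frac{1}{G_1}+\theta=\frac1{G_2}.
\]
For these nodes, $h(p_z)\geq\eta(G_2)$ by \eqref{eq:minent}. The weight $a(z^\ast)$ of the final leaf $z^\ast$ is a positive integer. Consequently,
\[
\ln(2L)\geq\ln\frac{a(\rho)}{a(z^\ast)}=\sum_{z\to y}-\ln p_z(y)\geq\Bigl(1-\frac1{\sqrt\kappa}\Bigr)T\eta(G_2)-T^{2/3}.
\]
Since $T=f-o(f)$, we obtain $\liminf_{f\to\infty}(\ln L)/f\geq\eta(G_2)$. Letting $G_2$ increase to $G$ proves both parts of Theorem~\ref{thm:converse}.

\section{Special Case: Capacity-Achieving Protocols}

At gain $n$, we need neither a large field nor a large number of messages. Let $\phi_{\mathrm{next}}$ return the symbol that follows the first nonzero symbol. That is, $\phi_{\mathrm{next}}(w_1,\ldots,w_f)=w_{j+1}$, where $j$ is the least index in $[f-1]$ with $w_j\neq0$. If there is no such index, it returns $w_f$. With $g=\lfloor(f-1)/2\rfloor$, also define the polynomial
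\[
\phi_{\mathrm{quad}}(w_1,\ldots,w_f)=w_{f-g}+\sum_{j=1}^{g}w_jw_{f-g+j},
\]
which has degree at most two. Both functions have uniform output.

\begin{theorem}\label{thm:exact}
Let $n,f\geq2$, and let $\F_q$ be any finite field. The length of every protocol with gain $n$ is divisible by $n^{f-2}$ if $\phi=\phi_{\mathrm{next}}$, and by $n^{\lfloor(f-1)/2\rfloor}$ if $\phi=\phi_{\mathrm{quad}}$. Moreover,
\[
n^{f-2}\leq\max_\phi L_\phi(n)\leq(n-1)n^f.
\]
\end{theorem}

\begin{IEEEproof}
Call an index $i\in[f]$ \emph{selectable} if $w_1,\ldots,w_{i-1}$ can be fixed so that $\phi=w_i$ for all values of $w_i,\ldots,w_f$. For $\phi_{\mathrm{next}}$, the prefix $(0,\ldots,0,1)$ shows that every $i\geq2$ is selectable. For $\phi_{\mathrm{quad}}$, the zero prefix selects $f-g$, and the prefix with a single $1$ in place $j$ selects $f-g+j$. It is therefore enough to prove that $n^{f-i_0}$ divides $L$ whenever all indices $i\geq i_0$ are selectable.

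We begin with the equality conditions of the PIR converse, as in \cite{ZX,TSC19}. Take uniform messages, and write $\delta_i=\delta_{[i]}$ and $\delta_0=\delta_\emptyset$. For a protocol with gain $G$, Lemma~\ref{lem:step}, \eqref{eq:meand}, and \eqref{eq:average} give
\[
L\geq\av{\delta_f}\geq n\av{\delta_{f-1}}\geq\cdots\geq n^f\av{\delta_0}\geq n^f\av{d}=GL/n.
\]
So $G\leq n$, and for $G=n$ equality holds throughout. In that case each $A_Q$ is uniform on $\F_q^{\ell(Q)}$. Also, both inequalities in \eqref{eq:step} are tight for $\cS=[i-1]$ and $v=i$. Hence the answers on any $i$-edge are independent given $\bW^{[i-1]}$, and any one of them determines the others given $\bW^{[i]}$.

We claim that there are integers $\lambda_i(Q)$ such that, given \emph{any} value of $\bW^{[i]}$, the answer $A_Q$ is uniform on a set of size $q^{\lambda_i(Q)}$. For $i=0$, take $\lambda_0=\ell$. For $i\geq1$, fix an $i$-edge $e$ that contains $Q$. Let $\boldsymbol{w}$ be any value of the messages, and let $a_Q$ and $a_e$ be the resulting answers. Then
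\[
\Pr(a_Q\mid\boldsymbol{w}^{[i]})=\Pr(a_e\mid\boldsymbol{w}^{[i]})=q^L\Pr(a_e\mid\boldsymbol{w}^{[i-1]})=q^{L-\lambda_{i-1}(e)}.
\]
The first equality holds because one answer determines the others, the second because $a_e$ determines $\boldsymbol{w}^{(i)}$, and the third by independence and induction. This proves the claim. In particular, $\delta_i=L-(n-1)\lambda_i$ is integer-valued.

Now let $i$ be selectable. Fix the first $i-1$ messages so that the selecting prefix occurs in all $L$ positions, and keep the other messages uniform. Under this distribution, $\bX^{(\mu)}=\bW^{(i)}$. By the claim,
\[
\HH(A_Q)=\lambda_{i-1}(Q),\qquad\qquad\HH(A_Q\mid\bX^{(\mu)})=\lambda_i(Q).
\]
Lemma~\ref{lem:step}, applied to this distribution with $\cS=\emptyset$ and $v=\mu$, gives $\delta_i\succeq_\mu\delta_{i-1}$. Since $\av{\delta_i}=n\av{\delta_{i-1}}$, equality holds in \eqref{eq:average}. Thus $\delta_i(Q)=\delta_{i-1}(e)$ for every $\mu$-edge $e$ and $Q\in e$. Summing over $Q\in e$ gives $\delta_i(e)=n\delta_{i-1}(e)$.

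Apply this identity to one $\mu$-edge $e$ for $i=i_0,\ldots,f$. We get
\[
nL=\delta_f(e)=n^{f-i_0+1}\delta_{i_0-1}(e).
\]
Since $\delta_{i_0-1}(e)$ is an integer, $n^{f-i_0}$ divides $L$. The upper bound in the theorem follows from Theorem~\ref{thm:scheme}.
\end{IEEEproof}

By Remark~\ref{rem:linear} and Theorem~\ref{thm:exact}, raising the degree of the single additional function from one to two raises the worst-case length needed for capacity from at most $n-1$ to exponential in $f$.

\section{Conclusion}

We studied how far the messages in the capacity result of \cite{OLRK19} can be shortened, for zero-error protocols whose answer lengths are determined by the queries. For fixed $n$ and $G$, gain $G$ requires length $\exp(f\eta(G)+o(f))$, and this length suffices. The result holds for the worst function over fields of size superpolynomial in $f$, and for oblivious protocols over all finite fields. At capacity, the worst-case length is $\Theta(n^f)$ for fixed $n$ over every finite field.

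Two questions remain open. The first is whether, over a fixed field and for $1<G<n$, a single function can force the exponent $\eta(G)$. The second is what happens when a small average error probability is allowed, or when answer lengths may depend on the messages. The lower bounds proved here do not cover these settings.

\begin{thebibliography}{16}

\bibitem{CGKS}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. 36th IEEE Symp. Found. Comp. Sci. (FOCS)}, 1995, pp. 41--50.

\bibitem{SJ17}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp. 4075--4088, 2017.

\bibitem{SJ19}
H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, pp. 3880--3897, 2019.

\bibitem{MM18}
M.~Mirmohseni and M.~A. Maddah-Ali, ``Private function retrieval,'' in \emph{Proc. Iran Workshop Commun. Inf. Theory (IWCIT)}, 2018.

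\bibitem{CWJ18}
Z.~Chen, Z.~Wang, and S.~Jafar, ``The asymptotic capacity of private search,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2018, pp. 2122--2126.

\bibitem{OLRK20}
S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Private function computation for noncolluding coded databases,'' arXiv:2003.10007, 2020.

\bibitem{YLR20}
Y.~Yakimenka, H.-Y. Lin, and E.~Rosnes, ``On the capacity of private monomial computation,'' arXiv:2001.06320, 2020.

\bibitem{DOLR24}
K.~M. D{\ae}hli, S.~A. Obead, H.-Y. Lin, and E.~Rosnes, ``Improved capacity outer bound for private quadratic monomial computation,'' arXiv:2401.06125, 2024.

\bibitem{OLRK19}
S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``On the capacity of private nonlinear computation for replicated databases,'' in \emph{Proc. IEEE Inf. Theory Workshop (ITW)}, 2019; arXiv:2307.01772.

\bibitem{SJlen}
H.~Sun and S.~A. Jafar, ``Optimal download cost of private information retrieval for arbitrary message length,'' arXiv:1610.03048, 2016.

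\bibitem{TSC19}
C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019; arXiv:1808.07536.

\bibitem{ZTSL}
R.~Zhou, C.~Tian, H.~Sun, and T.~Liu, ``Capacity-achieving private information retrieval codes from MDS-coded databases with minimum message size,'' arXiv:1903.08229, 2019.

\bibitem{ZX}
Z.~Zhang and J.~Xu, ``Capacity-achieving PIR schemes with optimal sub-packetization,'' arXiv:1710.11370, 2017.

\bibitem{DPKK}
G.~S. Dornadula, M.~Pant, G.~R. Kurri, and P.~Krishnan, ``On the optimal message size in PIR under arbitrary collusion patterns,'' arXiv:2601.18440, 2026.

\bibitem{FM94}
M.~Feder and N.~Merhav, ``Relations between entropy and error probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~1, pp. 259--266, 1994.

\bibitem{Harper}
L.~H. Harper, ``Optimal numberings and isoperimetric problems on graphs,'' \emph{J. Combin. Theory}, vol.~1, no.~3, pp. 385--393, 1966.

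\end{thebibliography}

\end{document}
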